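# COMPRESSIVE RETRIEVAL OF ANY FIXED NUMBER OF RATIONALLY WEIGHTED SHIFTS WITH SUBPOLYNOMIAL DECODING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a signal of length $N$ consist of at most $s$ cyclic shifts of a known reference, scaled by unknown rational weights. For $s=2$, a known linear time search retrieves the shifts from two exact Fourier coefficients. We treat every fixed $s$, for weights with numerators and denominators of size $N^{O(1)}$ and at indices where the reference spectrum is nonzero. If the shifts are smaller than Euler's totient $\varphi(N)$, then all shifts and weights can be computed from *one* Fourier coefficient, known to polylogarithmically many bits, in time $\exp(O((\log N)^{1-c}))$, where $c>0$ depends on $s$. For each signal this holds at all but a vanishing fraction of the indices coprime to $N$. For unrestricted shifts it holds with one coefficient per divisor $d\le 2s$ of $N$. For prime $N$, one coefficient with $O(\log N)$ correct bits can be decoded in time $O(N^\varepsilon)$, at all but $O(N^\varepsilon)$ indices. The proofs combine the determinant method with lattice reduction and use no unproved hypothesis.

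**Index Terms—** Shift Retrieval, Compressive Sensing, Multipath TDE, Roots of Unity, Determinant Method

## 1. INTRODUCTION

A signal that reaches a sensor along several paths arrives as a superposition of delayed and attenuated copies. Multipath time delay estimation (TDE) asks for these delays and attenuations. Its compressive variant asks for them on the basis of very few measurements.

We study the following model. A reference $\boldsymbol a\in\mathbb C^N$ is known, and we receive $\boldsymbol b=\sum_{j=1}^r\lambda_jC_{\ell_j}(\boldsymbol a)$ with $r\le s$, where $C_\ell$ is the cyclic shift by $\ell$. The shifts $0\le\ell_j<N$ are distinct. The weights $\lambda_j$ are nonzero rationals of either sign, with numerators and denominators at most $H$ in absolute value. We call these unknown data an *$(s,H)$-channel*. If $A_k\ne0$, the Fourier coefficients of $\boldsymbol a$ and $\boldsymbol b$ satisfy

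$$B_k/A_k=Z_k:=\sum_{j=1}^r\lambda_j\omega^{k\ell_j},\qquad \omega=\exp(2\pi \mathrm i/N).\tag{1}$$

The task is to compute the channel from approximations to as few $Z_k$ as possible.

Ohlsson et al. [2] showed that one coefficient can reveal a single shift. Clausen and Kurth [1, Theorem 4] exploited rationality to retrieve two shifts below $\varphi(N)$, with positive weights, from the exact values of $Z_0$ and $Z_k$. Their method works for every $k$ coprime to $N$ and inspects $O(N)$ chords of the unit circle. For $s$ shifts, an exhaustive search meets about $N^s$ supports. Prony's method is fast, but it uses $2s$ coefficients [3]. Integer programming and lattice methods can invert very incomplete spectra of integer signals [4, 5]. As they treat all entries as unknowns, their cost is at least linear in $N$.

Our goal is to show that rational weights permit both a single measurement and fast decoding, for every fixed $s$. Let $H\le N^{O(1)}$. For each channel with shifts below $\varphi(N)$ and most $k$ coprime to $N$, we decode an approximate $Z_k$ in time $N^{o(1)}$ (Theorem 8). The $O(N)$ arithmetic operations that produce $B_k$ then dominate the cost. To our knowledge, no such decoder was known.

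Two obstacles arise. First, (1) asks for rational points near a transcendental set whose dimension grows with $s$. The determinant method of Bombieri and Pila [6] bounds the *number* of rational points on such sets [7, 8], and Habegger [9] extended it to nearby points. Algorithms that *find* such points by lattice reduction go back to Coppersmith [10] and Elkies [11]; transcendental curves are treated by Brisebarre and Hanrot [12]. Section 2 follows this tradition and gives an algorithm for (1) in any fixed dimension. Its main new ingredient is a determinant estimate that requires no parametrization of the varieties involved.

Second, different channels might give almost equal measurements. A polynomial lower bound for nonzero short sums of roots of unity is only conjectured [13, 9]. Habegger [9] showed that exceptional prime orders are rare, and Cheng [14] has obtained polylogarithmic exceptional sets. We claim no novelty for counting results of this kind, although we derive the version that we need. Section 3 turns it into a rule for rejecting wrong candidates at every length $N$. Section 4 deduces the retrieval theorems.

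*Notation:* We write $e(x)=\exp(2\pi\mathrm ix)$ and $\log=\log_2$. A *unit* is a residue coprime to $N$. By $\mathbb Q_h$ we denote the set of rationals in $[-1,1]$ with denominator at most $2^h$. Running times count bit operations. Implied constants may depend on the number of terms, and on $\varepsilon$ where it occurs.

## 2. FAST LIST RECOVERY OF THE SHIFTS

In this section we compute a short list that contains the positions $x_j=k\ell_j/N \bmod 1$. A group of terms with a tiny sum can be rotated almost unnoticed, so we exclude such groups for now.

**Theorem 1.** For every $r\ge1$ there is an integer $c_0\ge2$ with the following property. Let $2\le K\le h$ be integers and $Z\in\mathbb Q(\mathrm i)$. Call $(\lambda,x)\in\mathbb Q_h^{2r}$ a *solution* if

$$\Big|\sum_{j\in J}\lambda_je(x_j)\Big|\ge2^{-h}\quad\text{for all nonempty }J\subseteq\{1,\dots,r\},\tag{2}$$

$$\Big|\sum_{j=1}^r\lambda_je(x_j)-Z\Big|\le2^{-K^{c_0}h}.\tag{3}$$

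Let $S$ be the set of vectors $x$ that occur in solutions.

**(a)** We have $|S|\le K^{c_0}2^{c_0h/K}$.

**(b)** If $K^{c_0}\le h$ and $Z$ is given with $h^{O(1)}$ bits, then a superset of $S$ can be computed deterministically in time $2^{O(h/K)}$.

The statement remains true when $c_0$ is enlarged. Its proof uses the following five known facts.

**Real algebraic algorithms** [15]. In a fixed number of variables, polynomial time suffices to test a semialgebraic set for emptiness, to approximate one of its points to a given number of bits, and to eliminate quantifiers. The number and degrees of the resulting polynomials are polynomial in the number and degrees of the given ones.

**Hilbert function bound** [16]. On a variety $V$ of pure dimension $d$, the polynomials of degree less than $T$ span a space of functions of dimension at most $\deg(V)\,T^d$.

**Multiplicity bound** [17, Theorem 3]. In fixed dimension, restrict a polynomial to the trajectory of a polynomial vector field through a point where the field is nonzero. The restriction is either identically zero, or its order at that point is bounded by a polynomial in the degrees.

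**Transcendence measure of $\pi$** [18, Theorem 2]. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. If $0\ne P\in\mathbb Z[t]$, $\deg P\le d$, $d\ge1$, and $\max(3,\|P\|)\le\Lambda$, then
$$\ln|P(\pi)|\ge-2\cdot10^6\,d\,(\ln\Lambda+d\ln d)(1+\ln d).$$

**Short lattice vectors.** For a nonsingular rational $\mu\times\mu$ matrix $G$, Minkowski's theorem gives $0\neq q\in\mathbb Z^\mu$ with $\|Gq\|_\infty\le|\det G|^{1/\mu}$. With an extra factor $2^\mu$, such a vector can be found in polynomial time [19].

We first describe the idea. Put $n=2r$, $z=(\lambda,x)$, and $F(z)=\sum_j\lambda_je(x_j)-Z$. We may assume $|Z|\le r+1$, as otherwise there is no solution. We cover the solutions by algebraic varieties, starting with $\mathbb C^n$. Wherever a position $x_j$ moves on such a variety, $F$ cannot stay almost constant. The points where $F$ is tiny then form a set so thin that an integer polynomial is tiny on it. That polynomial must vanish at the solutions, which lowers the dimension.

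An integer polynomial $P$ has *size* $\Delta$ if $\deg P\le\Delta$ and $\|P\|\le2^{\Delta h}$. A *chart* of dimension $d$ and size $\Delta\ge K$ consists of polynomials $P_1,\dots,P_{n-d}\in\mathbb Z[z]$ of size $\Delta$ and a set $U$ of $d$ coordinate indices. Put

$$W=\det(\partial P_i/\partial z_j)_{i\le n-d,\ j\notin U},\qquad V^\circ=\{z\in\mathbb C^n: P_1=\dots=P_{n-d}=0,\ W\ne0\}.$$

Then $V^\circ$ is a manifold with local coordinates $u=(z_i)_{i\in U}$. If it is nonempty, its Zariski closure $V$ has pure dimension $d$ and, by Bézout's theorem, degree at most $\Delta^n$.

For $i\in U$, Cramer's rule gives a vector field $\xi_i$, whose coefficients are integer polynomials of size $\Delta^{O(1)}$, such that
$$\xi_iz_i=W,\qquad \xi_iz_{i'}=0\quad(i'\in U\setminus\{i\}),\qquad \xi_iP_j=0\quad\text{for all }j.$$
These fields span the tangent spaces of $V^\circ$. A point of $V^\circ$ is *stationary* if all $\xi_ix_j$ vanish there. In the next four lemmas we fix a chart with $d\ge1$.

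**Lemma 2.** There is an integer $M=\Delta^{O(1)}$ such that every nonstationary solution $p\in V^\circ$ satisfies $|\xi_i^mF(p)|\ge2^{-Mh}$ for some $i\in U$ and $1\le m\le M$.

*Proof.* Choose $\xi=\xi_i$ and $j_0$ with $\xi x_{j_0}(p)\ne0$, and put $\theta=2\pi\mathrm i$. Define $R_{mj}\in\mathbb Z[z,\theta]$ by
$$R_{0j}=\lambda_j,\qquad R_{m+1,j}=\xi R_{mj}+\theta(\xi x_j)R_{mj}.$$
These polynomials have size $((m+1)\Delta)^{O(1)}$. For $w\in\mathbb C^r$, the function $g_w=\sum_jw_j\lambda_je(x_j-x_j(p))$ satisfies $\xi^mg_w(p)=\sum_jR_{mj}(p,\theta)w_j$.

Adjoin variables $y_j=e(x_j-x_j(p))$, with $\xi y_j=\theta(\xi x_j)y_j$. The multiplicity bound gives $M_0=\Delta^{O(1)}$ with this property: if $w$ lies in the kernel of
$$\mathcal R=(R_{mj}(p,\theta))_{1\le m\le M_0,\ 1\le j\le r},$$
then $g_w$ is constant on the trajectory through $p$.

This trajectory is a germ of an algebraic curve, obtained from $V^\circ$ by fixing the other coordinates in $U$. If rational functions $f_t$ on an irreducible curve have pairwise nonconstant differences, then the $e(f_t)$ are linearly independent over its function field. To recall the classical argument, normalize a shortest relation to $1+\sum_t a_te(f_t)=0$, with nonconstant $f_t$. Differentiation gives a shorter relation, so $da_t/a_t=-\theta\,df_t$. On the compact Riemann surface of the curve, the left side has only simple poles, while the right side has a multiple pole. This is a contradiction.

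Let $J$ consist of those $j$ for which $x_j-x_{j_0}$ is constant on the trajectory. Since $x_{j_0}$ is nonconstant, linear independence gives $\sum_{j\in J}w_j\lambda_j(p)=0$ for all $w\in\ker\mathcal R$. Hence the vector $(\lambda_j(p)\mathbf 1_{j\in J})_j$ is a combination of at most $r$ independent rows of $\mathcal R$.

By Cramer's rule, the coefficients of this combination are quotients of determinants of order at most $r$. Clear the denominators coming from $p\in\mathbb Q_h^n$. These determinants then become integer polynomials in $\theta$ of size $\Delta^{O(1)}$, and their squared moduli are integer polynomials in $\pi$. The transcendence measure therefore bounds the coefficients by $2^{\Delta^{O(1)}h}$. Applying the combination to $w_j=e(x_j(p))$ and using (2), we get
$$2^{-h}\le\Big|\sum_{j\in J}\lambda_j(p)e(x_j(p))\Big|\le2^{\Delta^{O(1)}h}\max_{1\le m\le M_0}|\xi^mF(p)|.\qquad\square$$

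**Lemma 3.** There is an integer $M_1=\Delta^{O(1)}$, $M_1\ge M$, with the following property. Suppose that $z\in V^\circ\cap[-1,1]^n$ and

$$\max_{i\in U,\ 1\le m\le M}|\xi_i^mF(z)|\ge2^{-Mh-1}.\tag{4}$$

Then there is a map $\gamma$ into $V$, holomorphic near the closed unit disc, such that $\gamma(0)=z$, $\|\gamma-z\|_\infty\le2^{-h-1}$, and $|F\circ\gamma|\ge2^{-M_1h}$ on the unit circle.

*Proof.* Let $i$ and $m$ attain the maximum. For a suitable $t_0=2^{-\Delta^{O(1)}h}$, the complex flow $\phi(t)$ of $\xi_i$ from $z$ exists for $|t|\le t_0$ and stays within $2^{-h-1}$ of $z$. It lies in $V^\circ$ for small $t$, hence in $V$ throughout.

Write $F(\phi(t_0t))=\sum_j f_jt^j$. All $|f_j|$ are bounded by a constant $c_1\ge1$. By (4), $|f_m|\ge\sigma$ for some $\sigma=2^{-\Delta^{O(1)}h}$. Put $t_1=\sigma(8m)^{-m}/(4c_1)$.

Some radius $t_2\in[t_1/2,t_1]$ has distance at least $t_1/(8m)$ from the moduli of all $m$ roots of $\sum_{j\le m}f_jt^j$. On $|t|=t_2$, this polynomial has modulus at least $\sigma(t_1/8m)^m$. The rest of the series is at most $2c_1t_1^{m+1}$, which is half as much. Thus $\gamma(t)=\phi(t_0t_2t)$ works. □

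Put $\rho=\lceil h/K\rceil$ and split $[-1,1]^n$ into $2^{O(h/K)}$ cubes of side $2^{-\rho}$. Fix one cube $\Gamma$. Let $\kappa$ be a large multiple of $8$, depending only on $r$, and define
$$E=4\Delta^n(\kappa K)^d,\qquad D=EM_1,\qquad \mu=D^d,\qquad\delta=2^{-\kappa hD}.$$
Note that $E,D,\mu\le\Delta^{O(1)}$. Let $v(z)$ be the row vector of the $\mu$ monomials $u^\alpha$ with all exponents less than $D$, evaluated at $z$. Call $z\in V^\circ\cap\Gamma$ *admissible* if (4) holds and $|F(z)|\le\delta$.

The next lemma is the central estimate. It uses an interpolation determinant in the spirit of Laurent [20], with circle averages against negative powers of $F$ as rows.

**Lemma 4.** Let $z^1,\dots,z^{\mu'}$ be admissible, where $\mu/2\le\mu'\le\mu$. Every $\mu'\times\mu'$ submatrix $\mathcal V$ of the matrix with rows $v(z^i)$ satisfies $|\det\mathcal V|\le\delta^{\mu/8}$.

*Proof.* Let $\gamma_i$ be the disc that Lemma 3 attaches to $z^i$. For $0\le m<E$ define the linear functional
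$$I_{m,i}(g)=\int_0^1(gF^{-m})\big(\gamma_i(e(t))\big)\,dt.$$
It depends only on the restriction of $g$ to $V$. Let $\mathcal M$ be the matrix of order $\nu=E\mu'$ with entries $I_{m,i}(u^\alpha F^{m'})$, where $0\le m'<E$ and $\alpha$ runs through the columns of $\mathcal V$.

For $m'\ge m$, the mean value property shows that the entry equals $u^\alpha(z^i)F(z^i)^{m'-m}$. So the diagonal blocks equal $\mathcal V$, and all entries above them have modulus at most $\delta$. Replacing the latter by zero gives a matrix $\mathcal M_0$ with
$$\det\mathcal M_0=(\det\mathcal V)^E.$$

Next we approximate $\mathcal M_0$ by a matrix of small rank. On the polydisc of radius $2$ about the center of $\Gamma$, we have $|u^\alpha F^{m'}|\le2^{O(D)}$. All discs $\gamma_i$ lie in the concentric polydisc of radius $2^{-\rho}$. Put $T=\kappa KD$. By Cauchy's estimates, the Taylor polynomial of $u^\alpha F^{m'}$ of degree less than $T$ has error at most $2^{O(D)}2^{-\rho T}\le2^{O(D)}\delta$ on these discs. On their boundary circles, $|F^{-m}|\le2^{hD}$.

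Substituting the Taylor polynomials into the functionals gives a matrix $\mathcal M_1$. By the Hilbert function bound,
$$\operatorname{rank}\mathcal M_1\le\Delta^nT^d=E\mu/4\le\nu/2.$$
The entries of $\mathcal M_0$ are at most $2^{O(hD)}$, and those of $\mathcal M_0-\mathcal M_1$ are at most $2^{O(hD)}\delta$. Also $\nu\le2^{O(D)}$. None of these implied constants depends on $\kappa$.

For large $\kappa$, all singular values of $\mathcal M_0$ are therefore at most $\delta^{-1/4}$, and at least half of them are at most $\delta^{3/4}$. Hence $|\det\mathcal V|^E\le\delta^{\nu/4}$, and so $|\det\mathcal V|\le\delta^{\mu'/4}\le\delta^{\mu/8}$. □

**Lemma 5.** Suppose that $2^{-K^{c_0}h}\le\delta/4$. Then some nonzero $Q\in\mathbb Z[u]$ of size $\Delta^{O(1)}$ vanishes at all nonstationary solutions in $V^\circ\cap\Gamma$. If $\mu\le h$, it can be computed in time $(\Delta h)^{O(1)}$.

*Proof.* By truncating and rounding the Taylor series of $F$, compute a polynomial $\widetilde F$ over $\mathbb Q(\mathrm i)$ with $|\xi_i^m(F-\widetilde F)|\le\delta/4$ on $[-1,1]^n$, for all $i\in U$ and $0\le m\le M$. Degree and bit length $(\Delta h)^{O(1)}$ suffice. Consider the semialgebraic set
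$$X=\Big\{z\in V^\circ\cap\Gamma:\ |\widetilde F(z)|\le\tfrac\delta2,\ \ \max_{i\in U,\,1\le m\le M}|\xi_i^m\widetilde F(z)|\ge\tfrac34\,2^{-Mh}\Big\}.$$
Since $\delta\le2^{-Mh}$, all its points are admissible. By Lemma 2 and (3), it contains the solutions in question.

Put $\eta=\delta^{1/4}$. Let $\mathcal F$ consist of the vectors $v(z)$, $z\in X$, and of the standard basis vectors multiplied by $\eta$. Any $\mu$ members of $\mathcal F$ have a determinant of modulus at most $\mu^{\mu/2}\delta^{\mu/8}$. This follows from Lemma 4 if at least half of them have the form $v(z)$, and from Hadamard's inequality otherwise. Fix a precision of $(\Delta h)^{O(1)}$ bits such that these determinants vary by at most $\eta^\mu$, whichever of their rows are rounded.

We now use the exchange procedure for barycentric spanners of Awerbuch and Kleinberg [21]. Start with $G$ equal to $\eta$ times the identity matrix. While replacing some row by a member of $\mathcal F$ would more than triple $|\det G|$, replace that row by the rounded member. Each search is a semialgebraic problem in $n$ variables and takes polynomial time. Each exchange at least doubles $|\det G|$, and
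$$\eta^\mu\le|\det G|\le2\mu^{\mu/2}\delta^{\mu/8}$$
holds throughout. So the procedure stops after polynomially many steps. By Cramer's rule, every member of $\mathcal F$ is then a combination of the rows of $G$ with coefficients of modulus at most $3$.

There is a nonzero $q\in\mathbb Z^\mu$ with $\|Gq\|_\infty\le2^h|\det G|^{1/\mu}$, and lattice reduction finds one if $\mu\le h$. For large $\kappa$ and every $f\in\mathcal F$,
$$|f\cdot q|\le6\mu^{3/2}2^h\delta^{1/8}<2^{-nhD}.$$
Thus $Q=\sum_\alpha q_\alpha u^\alpha$ has coefficients of modulus at most $1/\eta$, and $|Q|<2^{-nhD}$ on $X$. At a point of $X\cap\mathbb Q_h^n$, the value of $Q$ is rational with denominator at most $2^{nhD}$. It is therefore zero. □

*Proof of Theorem 1.* Begin with the chart of dimension $n$ and size $K$ that has no equations. Process each chart in two steps.

First consider its real stationary points; for $d=0$ these are all its real points. They are critical points of each $x_j$ on the real manifold $V^\circ\cap\mathbb R^n$. The values of $x_j$ at these points form a semialgebraic set, which has measure zero by Sard's theorem and is thus finite. Quantifier elimination gives $\Delta^{O(1)}$ nonzero univariate polynomials of degree $\Delta^{O(1)}$ whose roots include these values. Find their rational roots, and output all $\Delta^{O(1)}$ resulting vectors $x$.

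Second, if $d\ge1$, take the polynomial $Q$ of Lemma 5 for each cube. For every nonzero partial derivative $Q'$ of $Q$, of any order including zero, and every $i\in U$, create the chart
$$(P_1,\dots,P_{n-d},Q';\ U\setminus\{i\}).$$
Its Jacobian determinant is $\pm W\,\partial Q'/\partial z_i$. If $Q(p)=0$, consider a derivative of $Q$ of least order that is nonzero at $p$. It has the form $\partial Q'/\partial z_i$ with $Q'(p)=0$. Hence every nonstationary solution in $V^\circ$ lies in one of the new charts.

The recursion has depth at most $n$. So it creates $K^{O(1)}2^{O(h/K)}$ charts, all of size $K^{O(1)}$, and every solution is stationary in one of them. These constants do not depend on $c_0$. We may therefore choose $c_0$ last, so large that $2^{-K^{c_0}h}\le\delta/4$ and $\mu\le K^{c_0}$ in all charts, and that the output obeys the bound in (a). Under the hypothesis of (b), we have $\mu\le h$ and $h/K\ge\sqrt h$. The total time is then $h^{O(1)}2^{O(h/K)}=2^{O(h/K)}$. □

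## 3. SELECTING THE CORRECT CANDIDATE

Several candidates may fit the measurement within the noise level. We show that any two with different values expose an arithmetic coincidence inside one of them. For most $k$, the true channel has no such coincidence.

An *$h$-sum* is a list of terms $\lambda_je(x_j)$ with $\lambda_j,x_j\in\mathbb Q_h$ and $\lambda_j\ne0$. Its *gaps* are the differences $x_i-x_j$ modulo $1$. We need two more known results.

**Mann's theorem** [22]. Suppose that a rational combination of $t$ roots of unity vanishes, and that no proper nonempty subsum does. Then the order of each quotient of two of these roots divides the product of the primes up to $t$.

For bounded $t$, this lets us find all minimal vanishing subsums in polynomial time, by exact arithmetic in a fixed cyclotomic field.

**Two-term bound.** Let $\alpha,\alpha'$ lie in a number field of degree at most $d$ and have logarithmic heights at most $t\ge2$. Let $y$ be rational with denominator at most $2^t$. Then $\alpha+\alpha'e(y)$ is zero or has modulus at least $2^{-(dt)^{O(1)}}$.

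This follows from Liouville's inequality and the theorem of Baker and Wüstholz [23], applied to $\log(-\alpha'/\alpha)$ and $\log(-1)$. For rational $\alpha,\alpha'$ the bound improves to $2^{-O(t)}$, since the number is then either rational or has a nonzero imaginary part $\alpha'\sin2\pi y$.

Fix $s$, let $h$ be large, and let $c_0$ be valid in Theorem 1 for all $r\le2s$. Put $\beta_1=2h$. For $r=2,\dots,2s$ we define integers $K_r,q_r,\beta_r$ and a set $\mathcal E_r$ in turn.

Given $K_r$, let $S_r$ be the set $S$ of Theorem 1 for $r-1$ terms, $Z=-1$, and the parameters $(K_r,\beta_{r-1})$ in place of $(K,h)$. Let $\mathcal E_r$ consist of all differences modulo $1$ between entries of a vector $(0,y)$ with $y\in S_r$. Then
$$|\mathcal E_r|\le G_r:=r^2K_r^{c_0}2^{c_0\beta_{r-1}/K_r}.$$
Given $q_r$, choose $\beta_r\ge K_r^{c_0}\beta_{r-1}+h+1$ so large that the following holds.

$(\ast)$ If two $h$-sums have at most $s$ terms each, and the gaps within each have denominators at most $q_r$, then their values are equal or differ by more than $2^{1-\beta_r}$.

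Up to rotation, the difference in $(\ast)$ has the form $\alpha+\alpha'e(y)$. Here $\alpha,\alpha'$ have height $O(h)$ and lie in a cyclotomic field of degree at most $q_r^{2s}$. The two-term bound therefore permits both of the following settings, where $\beta:=\beta_{2s}$.

- **Setting I.** Take $K_r=\beta_{r-1}$ and $q_r=(hG_r)^2$. Then $\beta=h^{O(1)}$.
- **Setting II.** Given $\varepsilon>0$, take $q_r=1$, and take for $K_r$ a constant so large that $G_r=O(2^{\varepsilon h})$. Inductively $\beta_r=O(h)$, so $\beta=O(h)$.

Call an $h$-sum *irregular* if, for some $r$, it has a gap in $\mathcal E_r$ whose denominator exceeds $q_r$. Otherwise call it *regular*. Regularity depends only on the positions and passes to subsums. The algorithm never computes the sets $\mathcal E_r$.

**Lemma 6.** Let $f$ and $g$ be $h$-sums with at most $s$ terms whose values differ by less than $2^{-\beta}$. In time $h^{O(1)}$ one can decide whether the values are equal and, if they are not, name one of $f,g$ that is irregular.

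*Proof.* List the terms of $f$ and $-g$, and delete vanishing subsums as long as possible. The values are equal exactly if nothing remains. Suppose that something remains, and write $\Sigma_J$ for the sum over a nonempty set $J$ of remaining terms.

Use a numerical test that accepts $J$ if $|\Sigma_J|<2^{-\beta_{|J|}}$ and rejects it if $|\Sigma_J|>2^{1-\beta_{|J|}}$. The set of all remaining terms is accepted, and singletons are rejected. Take a smallest accepted set $J$, of cardinality $r\ge2$. Then $0<|\Sigma_J|\le2^{1-\beta_r}$, and all proper nonempty subsums have modulus at least $2^{-\beta_{r-1}}$.

Divide $\Sigma_J$ by a term of largest modulus. That modulus lies in $[2^{-h},1]$. The other $r-1$ terms then form a $2h$-sum within $2^{h+1-\beta_r}$ of $-1$, whose nonempty subsums have modulus at least $2^{-\beta_{r-1}}$. Its position vector thus belongs to $S_r$. So all differences of positions in $J$ lie in $\mathcal E_r$.

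By $(\ast)$, either the terms of $J$ that come from $f$, or those that come from $g$, have a gap with denominator larger than $q_r$. We find such a gap by inspection. The sum that contains it is irregular. □

We can now turn an approximate measurement into an exact one.

**Theorem 7.** Fix $s$. Let $N\le2^h$ and $Y_k=\sum_{j=1}^r\lambda_j\omega^{k\ell_j}$, where $r\le s$, the $\ell_j$ are arbitrary integers, and the nonzero rationals $\lambda_j\in[-1,1]$ have a common denominator at most $2^h$. Given $N$, $h$, and an approximation $\widetilde Y$ of $Y_k$, a deterministic algorithm finds an $h$-sum with at most $s$ terms, positions in $\frac1N\mathbb Z$, and value exactly $Y_k$, in each of the following cases.

**(a)** The unit $k$ avoids a fraction $O(h^{-c})$ of the units, and $|\widetilde Y-Y_k|\le2^{-h^{c'}}$. The time is $2^{O(h^{1-c})}$. Here $c,c'>0$ depend only on $s$.

**(b)** $N$ is prime, the unit $k$ avoids $O(2^{\varepsilon h})$ values, and $|\widetilde Y-Y_k|\le2^{-c'h}$. The time is $O(2^{\varepsilon h})$. Here $\varepsilon>0$ is fixed and $c'$ depends only on $s$ and $\varepsilon$.

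The excluded units depend on the weights and exponents, but not on $\widetilde Y$.

*Proof.* We may assume that $h$ is large, since otherwise all units may be excluded. Delete vanishing subsums from $Y_1$. By Galois conjugation, the remaining terms give, for every unit $k$, an $h$-sum $f_k$ with value $Y_k$ and no vanishing nonempty subsum.

*The list in case (a).* Use Setting I. If a gap of $f_1$ has denominator $q>q_r$, then for a random unit $k$ the corresponding gap of $f_k$ is uniform among $\varphi(q)\ge\sqrt{q/2}$ fractions. It lies in $\mathcal E_r$ with probability at most $\sqrt2/h$. So $f_k$ is regular outside a fraction $O(1/h)$ of the units.

Put $R=\lfloor h^{1/(2c_0)}\rfloor$. Multiplying a nonempty subsum by the common denominator gives a nonzero algebraic integer whose conjugates have modulus at most $s2^h$. Its norm has modulus at least $1$. If the subsum has modulus below $2^{-Rh}$ for a fraction $\vartheta$ of the units, it follows that $\vartheta(R-1)h\le h+\log s$. Outside a fraction $O(1/R)$, condition (2) therefore holds for $f_k$ with $Rh$ in place of $h$.

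Apply Theorem 1(b) with parameters $(R^2,Rh)$ and $Z=\widetilde Y$, for each number of terms up to $s$. In time $2^{O(h/R)}$ we obtain a list containing the position vector of $f_k$. Accuracy $2^{-h^{O(1)}}$ suffices for (3). We always include the empty vector in the list.

*The list in case (b).* Use Setting II. Since $N$ is prime, a nonzero gap of $f_k$ determines $k$. So $f_k$ is regular for all but $O(\sum_rG_r)=O(2^{\varepsilon h})$ units. For regular $f_k$, compare each nonempty subsum with the empty sum. Lemma 6 shows that its modulus is at least $2^{-\beta}$. Apply Theorem 1(b) with parameters $(K,\beta)$, where $K$ is a large constant. It produces the list in time $O(2^{\varepsilon h/3})$ from accuracy $2^{-O(h)}$.

*The weights.* Keep the listed vectors with entries in $\frac1N\mathbb Z$, reduced modulo $1$. Put $\delta_0=2^{-\beta-4}$. We may assume $|\widetilde Y-Y_k|\le\delta_0$. For each vector $x$, compute $\tilde e_j\in\mathbb Q(\mathrm i)$ within $\delta_0/s$ of $e(x_j)$. Then look for integers $1\le w_0\le2^h$ and $|w_j|\le w_0$ such that the real and imaginary parts of
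$$\sum_jw_j\tilde e_j-w_0\widetilde Y$$
have modulus at most $2\delta_0w_0$. This integer program has at most $s+1$ variables and is solvable in polynomial time [24].

If it is feasible, take one solution and record $\sum_j(w_j/w_0)e(x_j)$, without its zero terms, as a candidate. Each candidate lies within $4\delta_0$ of $\widetilde Y$. For the positions of $f_k$ the program is feasible, and it yields a regular candidate $f^*$. By Lemma 6, $f^*$ and $f_k$ have the same value.

*The selection.* Apply Lemma 6 to all pairs of candidates, and then discard every candidate that was named irregular. The candidate $f^*$ survives. Every candidate with a different value is named in its comparison with $f^*$. So we may output any survivor. The cost is the square of the list size times $h^{O(1)}$, which is within the stated bounds. □

## 4. NOISY RETRIEVAL OF THE WEIGHTED SUM OF $s$ SHIFTS

We return to the model (1). Knowing $Z_k$ *with tolerance $\tau$* means that we are given a number within $\tau$ of it. The error may be adversarial. For a noisy received signal, this amounts to $A_k\ne0$ and $|\widetilde B_k-B_k|\le\tau|A_k|$. The decoder knows $N$, $H$, and $k$. Put $L=\lceil\log(NH)\rceil$.

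**Theorem 8.** For every $s$ there are $c,c'>0$ and deterministic algorithms such that the following holds for all $N\ge2$, $H\ge1$, and every $(s,H)$-channel.

**(a)** Suppose that all shifts are smaller than $\varphi(N)$. For all but a fraction $O(L^{-c})$ of the units $k$, the channel is recovered exactly from the single coefficient $Z_k$, known with tolerance $2^{-L^{c'}}$, in time $2^{O(L^{1-c})}$.

**(b)** For arbitrary shifts, the same holds with the coefficients $Z_{kd}$, where $d$ runs through the divisors of $N$ with $d\le2s$. This is a single coefficient if $N$ has no prime factor up to $2s$.

**(c)** Fix $\varepsilon>0$, and let $N$ be prime. For all but $O((NH)^\varepsilon)$ units $k$, the channel is recovered exactly from $Z_k$, known with tolerance $(NH)^{-c''}$, in time $O((NH)^\varepsilon)$. Here $c''$ depends only on $s$ and $\varepsilon$. Moreover, for given $H$ and all but $O((N_0H)^\varepsilon)$ primes $N\le N_0$, this holds for every unit and every $(s,H)$-channel.

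*Proof.* We apply Theorem 7 to the weights $\lambda_j/H$, with $h=(s+1)L$.

**(a)** In the algorithm of Theorem 7, keep only those vectors whose entries are congruent to $k\ell/N$ with $0\le\ell<\varphi(N)$. The true vector is kept, so the proof is unchanged. The output expresses $Z_k/H$ in terms of the numbers $\omega^{k\ell}$, $0\le\ell<\varphi(N)$. These form a $\mathbb Q$-basis of $\mathbb Q(\omega)$. Collecting equal positions therefore gives the channel.

**(b)** For each $d$, apply Theorem 7(a) to the exponents $d\ell_j$. This gives exact expressions for all $Z_{kd}$. Let $1\le m\le2s$ and $d=\gcd(m,N)$. One of the $d$ lifts of $k^{-1}(m/d)\bmod N/d$ is a unit $t$ modulo $N$, and then $tkd\equiv m\pmod N$. The automorphism $\omega\mapsto\omega^t$ turns our expression for $Z_{kd}$ into one for $Z_m$. We can thus evaluate $Z_1,\dots,Z_{2s}$ to any precision.

Now we use Prony's method. The Hankel determinant $\det(Z_{i+j+1})_{0\le i,j<r'}$ vanishes for $r<r'\le s$. For $r'=r$ it equals
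$$\prod_j\lambda_j\omega^{\ell_j}\cdot\prod_{i<j}(\omega^{\ell_i}-\omega^{\ell_j})^2,$$
which has modulus at least $2^{-O(L)}$. This identifies $r$. The Hankel system of order $r$ gives the monic polynomial with roots $\omega^{\ell_j}$, and a Vandermonde system gives the weights. All determinants that we divide by, and all distances between roots, are at least $2^{-O(L)}$ in modulus. So $O(L)$ bits suffice to identify the shifts by rounding and the weights by continued fractions, in time $L^{O(1)}$.

**(c)** We may assume $N>2s$. Apply Theorem 7(b) with $\varepsilon/(s+1)$. Any $2s$ distinct $N$th roots of unity are linearly independent over $\mathbb Q$, so the output gives the channel.

For large $h$, a unit is excluded only if $f_k$ is irregular. This requires an element with denominator $N$ in some $\mathcal E_r$. These sets depend only on $s$, $\varepsilon$, and $L$, and they have $O(2^{\varepsilon L})$ elements. Summing over $L\le\lceil\log(N_0H)\rceil$ proves the last assertion. □

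Complex weights occur in radio applications and are outside the scope of [1, Theorem 4]. Our method covers those with rational real and imaginary parts, for most lengths.

**Corollary 9.** If $4\nmid N$, then Theorem 8(b) also holds for weights in $\mathbb Q(\mathrm i)$ whose real and imaginary parts have numerators and denominators at most $H$ in absolute value.

*Proof.* Put $N'=\operatorname{lcm}(4,N)$. Each $Z_d$ is a rational combination of at most $2s$ roots of unity of order dividing $N'$. The units modulo $N$ correspond bijectively to those units modulo $N'$ that are $1$ modulo $4$. The latter make up half of all units, and their automorphisms fix $\mathrm i$. So Theorem 7(a), with $2s$ terms, length $N'$, and $h=O(L)$, gives exact expressions for the $Z_{kd}$. Lift $t$ in the same way, and finish with Prony's method as before. □

Two features of Theorem 8 cannot be improved. First, the tolerance in (c) has to be polynomially small. Take $H=1$, $\varepsilon<1$, and $N$ large. By averaging, some unit $k$ works for half of the $\binom Ns$ channels with $s$ weights equal to $1$. The tolerance discs around their values are disjoint and have centers of modulus at most $s$. Their radius is therefore $O(N^{-s/2})$.

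Second, let $N\ge2s$ be a power of two. Then (b) uses $\lfloor\log s\rfloor+2$ coefficients, and fewer do not determine the channel. Indeed, given at most $\log(2s)$ indices $m$, multiply the distinct minimal polynomials of the numbers $\omega^m$. Each factor is $t-1$ or $t^{2^j}+1$. The product has degree less than $N$ and at most $2s$ nonzero coefficients, all equal to $\pm1$. It is thus the difference of two $(s,1)$-channels that agree at the given indices and at all their unit multiples.

The table compares the decoding costs for fixed $s$ and $H\le N^{O(1)}$. Computing each Fourier coefficient takes another $O(N)$ arithmetic operations.

| Method | Shifts | Weights | Coefficients | Decoding |
|---|---|---|---|---|
| Prony | $s$ | complex | $2s$, exact | $(\log N)^{O(1)}$ operations |
| [1, Theorem 4] | $2$, below $\varphi(N)$ | positive rational | $2$, exact, any unit | $O(N)$ operations |
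| Theorem 8(a) | $s$, below $\varphi(N)$ | rational | $1$, $(\log N)^{O(1)}$ bits, most units | $N^{o(1)}$ |
| Theorem 8(c) | $s$, $N$ prime | rational | $1$, $O(\log N)$ bits, most units | $O(N^\varepsilon)$ |

## 5. CONCLUSION

We have shown that a fixed number of shifts below $\varphi(N)$, with rational weights of polynomial height, can be decoded in subpolynomial time from one approximate Fourier coefficient at most unit indices. At most $2s$ coefficients, one per small divisor of $N$, remove the restriction on the shifts. For prime lengths, a polynomial signal-to-noise ratio suffices for decoding in time $O(N^\varepsilon)$.

The results are asymptotic. The constants deteriorate quickly with $s$, and we do not propose the algorithm for practical signal lengths. Polylogarithmic decoding time remains open. Theorem 1(a) with $K=h$ shows that a list of polylogarithmic size exists, and only the approximation factor of lattice reduction keeps our method from computing it that fast.

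## REFERENCES

[1] M. Clausen and F. Kurth, "Robust compressive shift retrieval in linear time," in *Proc. EUSIPCO*, 2016.

[2] H. Ohlsson, Y. C. Eldar, A. Y. Yang, and S. S. Sastry, "Compressive shift retrieval," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[4] H. W. Levinson and V. A. Markel, "Binary discrete Fourier transform and its inversion," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[5] H. Levinson and I. Viviano, "Recovery of integer signals from limited DFT samples: Lattice methods and stability analysis," arXiv:2608.17024, 2026.

[6] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, 1989.

[7] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Math. J.*, vol. 133, 2006.

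[8] G. Binyamini and D. Novikov, "Wilkie's conjecture for restricted elementary functions," *Ann. of Math.*, vol. 186, 2017.

[9] P. Habegger, "Diophantine approximations on definable sets," *Selecta Math.*, vol. 24, 2018.

[10] D. Coppersmith, "Small solutions to polynomial equations, and low exponent RSA vulnerabilities," *J. Cryptology*, vol. 10, 1997.

[11] N. D. Elkies, "Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction," in *Proc. ANTS-IV*, 2000.

[12] N. Brisebarre and G. Hanrot, "Integer points close to a transcendental curve: An algorithmic approach," arXiv:2606.04858, 2026.

[13] G. Myerson, "How small can a sum of roots of unity be?," *Amer. Math. Monthly*, vol. 93, 1986.

[14] Q. Cheng, "Small sums of roots of unity: Polylogarithmic exceptional sets and conditional separation," arXiv:2610.27231, 2026.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, second edition, 2006.

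[16] M. Chardin, "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique," *Bull. Soc. Math. France*, vol. 117, 1989.

[17] A. Gabrielov, "Multiplicity of a zero of an analytic function on a trajectory of a vector field," in *The Arnoldfest*, AMS, 1999; arXiv:math/9702229.

[18] Yu. Nesterenko and M. Waldschmidt, "On the approximation of the values of exponential function and logarithm by algebraic numbers," *Mat. Zapiski*, vol. 2, 1996; arXiv:math/0002047.

[19] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[20] M. Laurent, "Linear forms in two logarithms and interpolation determinants," *Acta Arith.*, vol. 66, 1994.

[21] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

[22] H. B. Mann, "On linear relations between roots of unity," *Mathematika*, vol. 12, 1965.

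[23] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, vol. 442, 1993.

[24] H. W. Lenstra, "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.
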